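# The Bit Complexity of Nonconvex and PŁ Multi-Agent Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits $N$ networked agents must exchange to optimize the average of their $L$-smooth functions on $\mathbb R^n$. Each agent knows its own function completely, computes for free, and may encode messages in any way. With initial gap $\Delta_f$, we prove that finding an $\epsilon$-stationary point requires $\Omega(n\Gamma L\Delta_f/\epsilon^2)$ bits. Under the Polyak–Łojasiewicz condition with condition number $\kappa$, accuracy $\epsilon$ requires $\Omega(n\Gamma\kappa\log(\Delta_f/\epsilon))$ bits. Here $\Gamma\in[\sqrt N,2N]$ is an explicit graph parameter, and the dimension need only exceed $N$ by a polylogarithmic factor. A quantized gradient protocol matches both bounds up to constants on line, ring, star, complete and exponential graphs, and up to $\mathrm{polylog}(N)$ on every connected graph.

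## 1 Introduction

### 1.1 Problem setup

The agents are the vertices of a graph $G$. Agent $i$ holds a function $f_i:\mathbb R^n\to\mathbb R$, and the common objective is

$$f(x)=\frac1N\sum_{i=1}^N f_i(x).$$

Compression is the usual way to reduce the traffic of this task. The CED-EF method of Alghunaim and Yuan [1], for example, can transmit only a fraction $\delta$ of the coordinates per iteration. However, the deterministic term of its rate grows by $1/\delta$, so the guaranteed number of bits does not decrease. The experiments in [1] do show savings, more clearly on the exponential graph than on the line.

Could a better compressor, or more local computation, avoid this cancellation, and on which networks? To answer this, one must bound the communication of *all* protocols. We do so for both function classes of [1]: smooth nonconvex objectives and objectives satisfying the Polyak–Łojasiewicz (PŁ) condition.

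### 1.2 Related work

Compressed decentralized methods include Choco-SGD [2], BEER [3], CEDAS [4] and CED-EF [1]. With a server, MARINA [5] reduces the uplink traffic by a factor $\sqrt N$.

The known tight lower bounds restrict the algorithm. Oracle bounds of order $\epsilon^{-2}$ and $\kappa\log(1/\epsilon)$ are proved in [6] and [7]. The work [8] obtains the factor $\sqrt N$ for sums of individually smooth functions. Communication bounds in [9–14] assume oracle access, span or zero-respecting updates, or a compressor chosen by the adversary. For a related time-complexity problem, [14] names the extension to all compressors and algorithms as an open direction. The standard hard instances cannot provide it, since an agent who knows its function can describe it cheaply.

Unconditional bounds begin with Tsitsiklis and Luo [15]. Alistarh and Korhonen [16] prove a bound of order $Nn\log(1/\epsilon)$ for small $\epsilon$ and leave the dependence on the condition number open. Linear systems and linear programs are treated in [17], and local search and potential games in [18, 19]. We know of no earlier unconditional bound of order $n/\epsilon^2$ or $n\kappa\log(1/\epsilon)$, even for two agents.

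Our proofs borrow several ideas. The hard instance uses a weak signal spread over all components, as in [8], geometric scales [7], a smooth selector of the first unfinished stage [20], and recursive reuse of registers [21]. Its analysis uses arguments related to presampling and multi-instance reductions [22, 23], layered cuts [24], and the Brascamp–Lieb inequality [25]. The protocol combines nested variance reduction [26], normalized steps [27], modular encoding [28] and ball growing [29].

### 1.3 Contributions

1. **Nonconvex lower bound.** Every protocol needs $\Omega(n\Gamma L\Delta_f/\epsilon^2)$ bits, whatever its compressors and local computations.
2. **PŁ lower bound.** Every protocol needs $\Omega(n\Gamma\kappa\log(\Delta_f/\epsilon))$ bits.
3. **Low dimension.** For fixed $N$, both bounds hold in dimension $\mathrm{polylog}(1/\epsilon)$, with no loss in the rate. They can therefore exceed every polynomial in $n$.
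4. **Matching protocol.** The bounds are tight up to constants on the standard topologies of Table 1, and up to $\log^7(2N)$ on every graph.

## 2 Model and proposed protocol

### 2.1 Network and communication cost

Time proceeds in rounds. In each round an agent either stays silent or broadcasts a binary string to its neighbors. Its action is an arbitrary measurable function of $f_i$, the messages it has received, and shared randomness. The graph and the problem parameters are public. One designated agent produces the output.

Each message starts with a header giving the sender and the round number in binary, so that timing carries no free information. The *cost* of a run is the total length of its messages. A broadcast is charged once, so the lower bounds also cover point-to-point links. The upper bounds use only point-to-point messages.

Define

$$\Gamma\triangleq\max\ \frac{r\,s\,m^{3/2}}{N},\tag{1}$$

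where the maximum is over $m\ge2$ sets of agents $S_1,\dots,S_m$, each of size $s$, at pairwise graph distance at least $r\ge1$.

Singletons give $\Gamma\ge\sqrt N$. The sets $\{i:\operatorname{dist}(i,S_j)<r/2\}$ are disjoint and have at least $r/2$ elements each, so $rm\le2N$. Fix a maximizing family and put $\gamma\triangleq s\sqrt m/N$. Then

$$\Gamma=rm\gamma\le 2N,\qquad \frac1{2\sqrt N}\le\gamma\le1.\tag{2}$$

Let $\mathcal B(i,r)$ denote the ball of radius $r$ around agent $i$. We say that $G$ has *cubic growth* if $|\mathcal B(i,r)|\ge\min\{N,c_0r^3\}$ for all $i$ and all integers $r\ge1$, with $c_0>0$ fixed.

### 2.2 Nested quantized descent

The protocol is directed by a root agent and uses two subroutines, constructed in Appendix E.

- $\mathrm{Avg}(\nu)$ takes local vectors with $\|u_i\|\le1$. It returns an unbiased estimate of their mean with mean-square error at most $\nu^{-2}$, and involves only a random subset of the agents.
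- $\mathrm{Grad}(a)$ takes a point known to all agents and returns $\nabla f(a)$ with error at most $hL$, where $h$ is the step length below.

**Algorithm 1 (Nested quantized descent).**

**Given** an integer $j_*\ge0$, set $h=\epsilon/(80L)$ and $\nu_j=2^{j+1}(1+|j-j_*|)$. Let $K=2^{\bar j}$ be the least power of two with $K\ge640L\Delta_f/\epsilon^2$.

1. Set $x^0=a_{\bar j}=0$ and $\hat g=\mathrm{Grad}(0)$.
2. For $k=0,\dots,K-1$:
   - For each $j=\bar j-1,\dots,0$ such that $2^j$ divides $k$, round $x^k$ to a nearest point $a_j$ of $(2^jh/\sqrt n)\mathbb Z^n$. If $j\ge j_*$, send $a_j$ to all agents. Set $D_j=3\cdot2^jhL\cdot\mathrm{Avg}(\nu_j)$, applied to
   $$u_i=\frac{\nabla f_i(a_j)-\nabla f_i(a_{j+1})}{3\cdot2^jhL}.$$
   - Set $g^k=\hat g+\sum_jD_j$ and $x^{k+1}=x^k-hg^k/\|g^k\|$, with $0/0=0$.
3. Choose a step uniformly and send its point $a_0$ to all agents. Output $a_0$ if $\|\mathrm{Grad}(a_0)\|\le3\epsilon/4$. Otherwise restart.

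## 3 Complexity result

### 3.1 Main assumptions

**Assumption 1 (Network).** The graph $G$ is undirected and connected, and $N\ge2$.

**Assumption 2 (Smoothness and initial gap).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-f^\star\le\Delta_f$, where $f^\star=\inf f$.

**Assumption 3 (Dimension).** $n\ge C_0(N+\log^9\tau)\log\tau$, where $C_0$ is a large universal constant and $\tau$ is specified in each theorem.

The *bit complexity* of a task is the infimum of the worst-case expected cost over protocols that succeed with probability at least $1/2$ on every admissible instance. The letters $c,C$ denote positive universal constants.

### 3.2 General nonconvex results

**Theorem 1 (Bit complexity in the nonconvex setting).** Let $T=L\Delta_f/\epsilon^2\ge C_0\sqrt N\log N$, and let Assumptions 1–3 hold with $\tau=\lceil nT\rceil$. The bit complexity $\mathsf B_{\rm nc}$ of finding $x$ with $\|\nabla f(x)\|\le\epsilon$ satisfies

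$$c\,n\,\Gamma\,T\le\mathsf B_{\rm nc}\le C\,n\,\overline\Gamma\,T,\qquad \overline\Gamma\triangleq\min\{N,\ \Gamma\log^7(2N)\}.$$

Under cubic growth, $\overline\Gamma$ may be replaced by $\sqrt N$, with $C$ depending on $c_0$.

The proof is in Appendix C. The hard instance is built as follows. A nearly stationary point must display certain secret *tokens*, which each agent sees only among many decoys. Identifying a token requires a *key*. At the lowest level, a key is a vector of dimension about $n$ that is shared additively among $S_1,\dots,S_m$. At higher levels, a key is a tuple of lower-level tokens. Once a token is in place, the coordinates used for its key are cleared and reused, at almost no cost in function value. This reuse keeps the dimension small.

**Corollary 1 (Price of compression).** In the setting of Theorem 1, consider any method in which each agent broadcasts one message of at most $b\ge\log\tau$ bits per iteration. If it succeeds in $K$ iterations, then

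$$K\ge c\,\frac nb\cdot\frac\Gamma N\cdot\frac{L\Delta_f}{\epsilon^2}.$$

*Proof.* The claim is trivial if $K>\tau$. Otherwise headers have $O(\log\tau)$ bits, and the cost is $O(NKb)$. ∎

**Remark 1 (Sparsification).** Suppose a method keeps a fraction $\delta$ of the coordinates, with $w$ bits per value, so that $b\approx\delta n(w+\log n)$. On the line it needs $\Omega(T/(\delta(w+\log n)))$ iterations. Thus, up to the word length, the factor $1/\delta$ in [1] cannot be removed there by any algorithm. This also applies to stochastic methods, since exact gradients satisfy every variance bound.

**Remark 2 (Spectral gap).** The spectral gap does not determine the bit complexity. The line, and two equal cliques joined by an edge, both have gap $\Theta(N^{-2})$ under Metropolis weights. Their complexities are $\Theta(nNT)$ and $\Theta(n\sqrt N\,T)$, respectively.

### 3.3 PŁ condition result

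**Assumption 4 (PŁ condition).** $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$ for all $x$. We write $\kappa=L/\mu$.

**Theorem 2 (Bit complexity in the PŁ setting).** Let $\kappa\ge C_0\sqrt N\log N$ and $\epsilon\le\Delta_f/\kappa^2$, and let Assumptions 1–4 hold with $\tau=\lceil n\Delta_f/\epsilon\rceil$. The bit complexity $\mathsf B_{\rm PL}$ of finding $x$ with $f(x)-f^\star\le\epsilon$ satisfies

$$c\,n\,\Gamma\,\kappa\log\frac{\Delta_f}\epsilon\le\mathsf B_{\rm PL}\le C\,n\,\overline\Gamma\,\kappa\log\frac{\Delta_f}\epsilon .$$

Under cubic growth, $\overline\Gamma$ may again be replaced by $\sqrt N$.

The proof is in Appendix D.

**Remark 3 (PŁ versus convexity).** Two agents can minimize a sum of Lipschitz convex functions on a cube with $n^2\,\mathrm{polylog}(n/\epsilon)$ bits [15]. Nothing comparable holds under the PŁ condition. The cost stays linear in $\kappa$ up to $\kappa=\exp(cn^{1/10})$.

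**Remark 4 (Scope).** A polylogarithmic gap remains on general graphs, and the regime $n<N$ is not covered. Algorithm 1 uses exact gradients and knowledge of $G$, and it is designed to save bits rather than time.

**Table 1.** Bit complexity under the hypotheses of Theorems 1 and 2. The notation $\widetilde\Theta$ hides powers of $\log N$.

| Network | Nonconvex | PŁ |
|---|---|---|
| Two agents | $\Theta(nT)$ | $\Theta(n\kappa\log\frac{\Delta_f}\epsilon)$ |
| Line, ring | $\Theta(nNT)$ | $\Theta(nN\kappa\log\frac{\Delta_f}\epsilon)$ |
| Star, complete, exponential, hypercube, 3D grid | $\Theta(n\sqrt N\,T)$ | $\Theta(n\sqrt N\kappa\log\frac{\Delta_f}\epsilon)$ |
| Any connected graph | $\widetilde\Theta(n\Gamma T)$ | $\widetilde\Theta(n\Gamma\kappa\log\frac{\Delta_f}\epsilon)$ |

For the line and ring, two distant arcs of size $\Theta(N)$ give $\Gamma=\Theta(N)$. The graphs in the third row have cubic growth.

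## Appendix A. Lower bound preliminaries

The *record* of a run is its set of messages. There are at most $4^B$ records of total length at most $B$.

For a deterministic protocol, the inputs that produce a given record form a product set. Indeed, the record occurs exactly when each agent, fed its neighbors' messages in the record, sends its own messages in the record. We extend each agent's rule by silence wherever it is undefined. The protocol can then also be run on inadmissible inputs.

### A.1 Gaussian shares

Let $\zeta_1,\dots,\zeta_m$ be independent standard Gaussian vectors with mean $\bar\zeta$. Put $\xi_j=(\zeta_j-\bar\zeta)/\sqrt{1-1/m}$. Each $\xi_j$ is standard Gaussian, and $\sum_j\xi_j=0$. The *shares* of a vector $Q$ are $X_j=Q/\sqrt m+\xi_j$.

**Lemma 1 (Shares in a product set).** Let $\mathcal G$ be the standard Gaussian measure. Every product set $R=R_1\times\dots\times R_m$ satisfies

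$$\Pr[(X_1,\dots,X_m)\in R]\le e^{\|Q\|^2/2}\,\mathcal G(R)^{1-1/m}.$$

*Proof.* We use the geometric Brascamp–Lieb inequality [25]. If linear maps $B_j$ on a Euclidean space and numbers $c_j>0$ satisfy $B_jB_j^{\top}=I$ and $\sum_jc_jB_j^\top B_j=I$, then for all nonnegative integrable $h_j$,

$$\int\prod_jh_j(B_ju)^{c_j}\,du\le\prod_j\Big(\int h_j\Big)^{c_j}.$$

Apply this on $\{u:\sum_ju_j=0\}$ with $c_j=1-1/m$ and $B_ju=u_j/\sqrt{c_j}$, multiplying each $h_j$ by the Gaussian density. This gives

$$\mathbb E\prod_jh_j(\xi_j)^{1-1/m}\le\prod_j\big(\mathbb Eh_j(\xi_j)\big)^{1-1/m}.$$

Let $\theta=Q/\sqrt m$ and $h_j(\xi)=\mathbf 1_{R_j}(\theta+\xi)\,e^{-\langle\theta,\xi\rangle-\|\theta\|^2/2}$. Then $\mathbb Eh_j(\xi_j)=\mathcal G(R_j)$. Since $\sum_j\xi_j=0$, we also have $\prod_jh_j(\xi_j)=\mathbf 1_R(X)e^{-\|Q\|^2/2}$. ∎

### A.2 A hidden common path

Let $k\le M$. Let $X$ consist of independent uniformly random maps $\mathsf L_1,\dots,\mathsf L_J:[k]\to[M]$ and $\pi_2,\dots,\pi_J:[M]\to[k]$. From an independent uniform start $I\in[k]$, define the path $Y\in[M]^J$ by

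$$Y_1=\mathsf L_1(I),\qquad Y_j=\mathsf L_j(\pi_j(Y_{j-1})).$$

**Lemma 2 (Hidden path).** Draw $w\in[M]^J$ uniformly. Given $w$, draw $X^1,\dots,X^N$ independently from the law of $X$ conditioned on $Y=w$. Partition the space of $(X^1,\dots,X^N)$ into at most $e^D$ product sets. For every integer $K\ge1$, a guess of $w_J$ that depends only on the cell is correct with probability at most

$$\frac1M+N\Big(\sqrt{D/K}+\frac{JK^2}k\Big).$$

*Proof.* Let $\mathbb P_0$ be the law under which $w,X^1,\dots,X^N$ are independent and uniform. Write $\Pi$ for the cell, and $Y^i$ for a path in $X^i$ from a fresh start. Because cells are product sets, the true law of $(\Pi,w)$ has density $\prod_i\lambda_i$ with respect to $\mathbb P_0$, where $\lambda_i=M^J\mathbb P_0(Y^i=w\mid\Pi,w)$.

We have $\prod_i\lambda_i\ge1-\sum_i(1-\lambda_i)_+$. So the total variation distance between the two laws of $(\Pi,w)$ is at most $\sum_i\mathbb E_0(1-\lambda_i)_+$. The $i$th term is the distance between $(\Pi,Y^i)$ and $(\Pi,w)$ under $\mathbb P_0$.

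To bound it, run $K$ paths in $X^i$ from independent starts. While their current values are distinct, their next values are independent and uniform. They can therefore be coupled with independent uniform $Z^1,\dots,Z^K\in[M]^J$, with failure probability at most $JK^2/k$.

By independence, the mutual informations satisfy $\sum_lI(Z^l;\Pi)\le D$. Pinsker's inequality gives an $l$ for which $(\Pi,Z^l)$ is within $\sqrt{D/K}$ of $(\Pi,w)$. Each of the $K$ paths has the same joint law with $\Pi$ as $Y^i$, so the $i$th term is at most $\sqrt{D/K}+JK^2/k$. Finally, a guess succeeds with probability $1/M$ under $\mathbb P_0$. ∎

## Appendix B. Intermediate lemmas

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac13,\infty)$. Since $\chi\ge0$ and $\chi''$ is bounded, $\chi'^2\le C\chi$. For functions with Lipschitz gradient, Hessian bounds are understood almost everywhere.

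### B.1 Token potential

Choose unit vectors $e_1,\dots,e_M\in\mathbb R^p$ with $|\langle e_a,e_{a'}\rangle|\le1/100$ for $a\ne a'$. Random sign vectors achieve this with $p=O(\log M)$. For $\rho\ge3$, define

$$g_a(x)=(4\langle e_a,x\rangle-3\|x\|)_+,\qquad\psi(r)=\min\{\tfrac32r,\ r+1,\ \rho\},\qquad\Psi(r)=\int_0^r\psi .$$

Each $g_a$ is $7$-Lipschitz and at most $\|x\|$. At most one $g_a$ is positive at any point, because $\|e_a+e_{a'}\|<3/2$. With $\hat x=x/\|x\|$, the function $\Psi(g_a)$ has gradient $\psi(g_a)(4e_a-3\hat x)$. This gradient has norm at most $7\rho$ and is $78$-Lipschitz.

Let $\beta_w=1$ and $\beta_a\in[0,\frac12]$ for $a\ne w$, and set

$$U(x)=\tfrac12\|x\|^2-\sum_a\beta_a\Psi(g_a(x)).\tag{3}$$

Along the ray of the true token $w$,

$$\nabla U(re_w)=-\varsigma(r)e_w,\qquad \varsigma(r)\triangleq\min\{r/2,\ 1,\ \rho-r\}.$$

Put $U^\star=U(\rho e_w)=\frac32-\rho$.

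**Lemma 3 (Token potential).** Let $r=\|x\|$.

(a) If $|\vartheta|\le r/8$ and $\varepsilon=\|\nabla U(x)+\vartheta\hat x\|$, then

$$\|x-re_w\|\le C\varepsilon,\qquad|\varsigma(r)-\vartheta|\le C\varepsilon,\qquad U(x)\le U(re_w)+C\varepsilon^2.$$

(b) If $r\le1$ and $\theta\ge0$, then $\|\nabla U(x)-\theta e_w\|\ge c\theta$.

*Proof.* Let $x_\perp$ be the component of $x$ orthogonal to $e_w$.

(a) If $g_w(x)=0$, the radial component of $\nabla U+\vartheta\hat x$ is at least $r-\frac34r-\frac18r$, so $r\le8\varepsilon$. If $g_w(x)>0$, its component orthogonal to $e_w$ is $(1+(3\psi(g_w)+\vartheta)/r)\,x_\perp$. Then $\|x-re_w\|\le2\|x_\perp\|\le3\varepsilon$. This proves the first bound.

The second follows by comparing with $\nabla U(re_w)+\vartheta e_w$, since $\nabla U$ is Lipschitz. For the third,

$$U(x)-U(re_w)\le\Psi(r)-\Psi(g_w(x))\le6r(r-\langle e_w,x\rangle)=3\|x-re_w\|^2.$$

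(b) Let $\varepsilon=\|\nabla U(x)-\theta e_w\|$. If $g_w(x)>0$, then $\|x-re_w\|\le2\varepsilon$ as above, so $\theta\le\theta+\varsigma(r)\le C\varepsilon$. If all $g_a(x)$ vanish, then $\nabla U(x)=x$ and $\theta=g_w(\theta e_w)-g_w(x)\le7\varepsilon$.

Finally, suppose $g_a(x)>0$ with $a\ne w$, and let $\zeta=\langle e_a,\hat x\rangle>\frac34$. Since $(4\zeta-3)(4-3\zeta)=\zeta-12(1-\zeta)^2\le\zeta$,

$$\langle\nabla U(x),e_a\rangle\ge r\zeta-\tfrac34r(4\zeta-3)(4-3\zeta)\ge\tfrac3{16}r .$$

Hence $\frac3{16}r\le\varepsilon+\theta/100$. Also $\theta\le\varepsilon+\|\nabla U(x)\|\le\varepsilon+7r$. Together these give $\theta\le C\varepsilon$. ∎

### B.2 Fundamental composition

Three universal constants are chosen in the following order: $\ell_0$ large, $\eta$ small, and an integer $\Lambda_0$ large. In this subsection, $c$ and $C$ do not depend on $\eta$ or $\Lambda_0$.

A *block* has parameters $(A,E,\ell,\varrho)$ with $1\le\varrho\le A$ and $0\le E\le A^2$. It consists of functions $\phi_1,\dots,\phi_N$, a finite set $\mathcal Q$ with pairwise distances at least $\varrho$, and a *key* $q\in\mathcal Q$. With

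$$\bar\phi=\frac1{\gamma N}\sum_i\phi_i,\qquad\Phi(y)=\tfrac12\|y\|^2+\bar\phi(y),$$

we require the following.

- **(B1)** Each of $\phi_1,\dots,\phi_N,\bar\phi$ vanishes at $0$, is $\ell$-smooth, and has gradient norm at most $A$.
- **(B2)** $-E\le\Phi\le\ell\|\nabla\Phi\|^2+A$.
- **(B3)** If $\|y-q\|\ge\varrho/4$, then $\|\nabla\Phi(y)\|\ge\eta^2$. If in addition $\operatorname{dist}(y,\mathcal Q)\le\varrho/3$, then $\|\nabla\Phi(y)\|\ge\sqrt\eta$.

We now compose $b$ blocks, indexed by $t$, that have the same parameters and the same set $\mathcal Q$. Let $q_t$ be their keys. For each $t$, take a token $w_t\in[M]$, and give agent $i$ a *list* $\mathsf L_{i,t}:[k]\to[M]$ and a *table* $\pi_{i,t}:\mathcal Q\to[k]$. We require

$$\mathsf L_{i,t}(\pi_{i,t}(q_t))=w_t\ \text{ for all }i,\quad\text{and no other value occurs in two agents' lists for }t.\tag{4}$$

Take $\Lambda\ge\Lambda_0$ and weights $1=\omega_1\ge\dots\ge\omega_b>0$. Set $R=\Lambda A$ and $\rho=\Lambda R$. Replace each $\phi_{i,t}(y)$ by its truncation $\chi(\|y\|/R)\phi_{i,t}(y)$.

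The new variable is $z=(x_1,\dots,x_b,y)$ with $x_t\in\mathbb R^p$. All $b$ blocks share the variable $y$. With $r_t=\|x_t\|/\omega_t$, define

$$o_t=\chi(r_t/\rho),\qquad\alpha_t=\chi\Big(\sum_{s<t}\chi\big(\tfrac{r_s}{2\rho}\big)\Big),\qquad\sigma_t=\omega_t\alpha_to_t,$$

$$h_{i,t}(x,y)=\chi(\|x\|/\varrho)\sum_{q\in\mathcal Q}\chi(\|y-q\|/\varrho)\,\langle e_{\mathsf L_{i,t}(\pi_{i,t}(q))},x\rangle .$$

The number $\sigma_t$ is the current scale of block $t$. It grows as the earlier tokens are completed, and it shrinks to zero as token $t$ grows. The new local functions are

$$\phi_i'(z)=\sum_t\sigma_t^2\phi_{i,t}\Big(\frac y{\sigma_t}\Big)-\gamma\sum_t\omega_t^2\Big[\sum_{a\in\operatorname{range}\mathsf L_{i,t}}\Psi\Big(g_a\Big(\frac{x_t}{\omega_t}\Big)\Big)+E(1-o_t^2)+\eta\,\alpha_t\,h_{i,t}\Big(\frac{x_t}{\omega_t},\frac y{\omega_t}\Big)\Big].\tag{5}$$

Terms of the first sum with $\sigma_t=0$ are zero. Note that $\phi_i'$ depends only on the data of agent $i$. Let

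$$F(z)=\tfrac12\|z\|^2+\frac1{\gamma N}\sum_i\phi_i'(z),\qquad z^\star=(\rho\omega_1e_{w_1},\dots,\rho\omega_be_{w_b},0).$$

**Lemma 4 (Fundamental composition).** Suppose $\ell_0\le\ell\le2\ell_0$, and $\sum_{s\ge t}\omega_s^2\le W\omega_t^2$ for all $t$. Put $A'=8\rho\sqrt b$ and $\ell'=\ell+C(1/\Lambda+\eta/\varrho)$.

(a) The new functions satisfy (B1) with $A'$ and $\ell'$.

(b) $F(0)-F^\star\le(E+\rho)W$, and $F-F^\star\le C\eta^{-4}(E+\rho)W\|\nabla F\|^2$.

(c) If $\|\nabla F(z)\|<\eta^2\omega_b$, then $w_t=\arg\max_a\langle e_a,x_t\rangle$ for every $t$.

(d) If all $\omega_t=1$, the result is a block with parameters $(A',b(E+\rho),\ell',\rho)$, key set $\{(\rho e_{a_1},\dots,\rho e_{a_b},0):a\in[M]^b\}$, and key $z^\star$.

*Proof.* **Truncation.** The truncated functions vanish for $\|y\|\ge R$. Their values, gradients and Hessians are bounded by $AR$, $CA$ and $\ell+C/\Lambda$. Nothing changes for $\|y\|<R/4$. Elsewhere, $\|\nabla\Phi_t(y)\|\ge\|y\|/2\ge1$ and $0\le\Phi_t(y)\le\|y\|^2$. Hence (B2) and (B3) persist.

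**Smoothness.** Both $\sigma_t$ and the $t$th $\eta$-term of (5) are supported in

$$\Big\{r_t\le\rho/3,\ \ \sum_{s<t}\chi\big(\tfrac{r_s}{2\rho}\big)\le\tfrac13\Big\}.$$

These closed sets are pairwise disjoint, so at most one index is active near any point. From $\chi'^2\le C\chi$ and $\omega_s\ge\omega_t$ for $s<t$, the functions $\alpha_t$ and $o_t$ have gradients at most $C/(\rho\omega_t)$ and Hessians at most $C/(\rho\omega_t)^2$. These bounds do not depend on $b$.

For a truncated $\phi$, the map $(\sigma,y)\mapsto\sigma^2\phi(y/\sigma)$ is $2$-homogeneous and supported in $\{\|y\|\le R\sigma\}$. It therefore has a Lipschitz gradient. Its $yy$-derivative is $\nabla^2\phi(y/\sigma)$. Its $\sigma$-, $\sigma y$- and $\sigma\sigma$-derivatives are at most $C\sigma AR$, $CR$ and $CR^2$.

Thus the Hessian of (5) is a block-diagonal matrix plus a remainder. The block-diagonal part has norm at most $\max\{78,\ell+C/\Lambda\}$. The remainder has norm at most $C(R/\rho+E/\rho^2+\eta/\varrho)$. The $\Psi$-terms contribute at most $7\rho\sqrt b$ to the gradient, and the other terms at most $CA\sqrt b$. The same estimates apply to the normalized mean. This proves (a).

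**Radial derivatives.** Call an index $s$ *complete* if $r_s\ge2\rho/3$. From now on, $t$ is the first incomplete index, and $\omega_t$ is read as $0$ if there is none. Let $F_0$ be $F$ without its $\eta$-terms. An active index is incomplete, so

$$|F-F_0|\le A\omega_t^2,\qquad\|\nabla F-\nabla F_0\|\le C\eta\omega_t.\tag{6}$$

By (4) and $N\ge2$,

$$F_0=\sum_s\omega_s^2\big[U_s(x_s/\omega_s)-E(1-o_s^2)\big]+Y,$$

where each $U_s$ has the form (3) with true token $w_s$. Here $Y=\sigma^2\Phi(y/\sigma)$ if some block has scale $\sigma>0$, with $\Phi$ belonging to that block. Otherwise $Y=\frac12\|y\|^2$.

Apart from $U_s$, the function $F_0$ depends on $x_s$ only through $r_s$. Hence

$$\nabla_{x_s}F_0=\omega_s\big(\nabla U_s(x_s/\omega_s)+\vartheta_s\hat x_s\big).$$

Here $\vartheta_s=0$ unless $\rho/4<r_s<2\rho/3$, and $|\vartheta_s|\le C(E+AR)/\rho\le\rho/32$. So Lemma 3(a) applies to every $s$, with $\varepsilon_s=\|\nabla_{x_s}F_0\|/\omega_s$.

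**An incomplete index forces a large gradient.** We claim that

$$\|\nabla F\|\ge\eta^2\omega_t.\tag{7}$$

*Case $r_t\ge1/4$.* Let $\varepsilon=\|\nabla F_0\|/\omega_t$. If a block has scale $\sigma>0$, put $u=y/\sigma$. Then

$$\nabla_yF_0=\sigma\nabla\Phi(u),\qquad\partial_\sigma Y=2\sigma\Phi(u)-\langle\nabla_yF_0,u\rangle.$$

The derivative $\partial_\sigma Y$ vanishes if $\sigma=0$ or $\|u\|\ge R$. Otherwise $\|\nabla\Phi(u)\|\le2R$. In all cases, (B2) and $\sigma\le\omega_t$ give

$$-2\sigma E-R\varepsilon\omega_t\le\partial_\sigma Y\le(CR\varepsilon+2A)\,\omega_t.\tag{8}$$

If $r_t\le\rho/2$, only block $t$ can be active, and $\sigma=\omega_to_t$. Its shrinking is offset by the term $E(1-o_t^2)$. Indeed, $-C/\rho\le\partial o_t/\partial r_t\le0$, so the left side of (8) gives

$$\vartheta_t=\frac{\partial o_t}{\partial r_t}\cdot\frac{2\sigma E+\partial_\sigma Y}{\omega_t}\le\frac{C\varepsilon}\Lambda.$$

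If $r_t>\rho/2$, then $o_t=0$ nearby and only a later block can be active. Its scale satisfies $0\le\partial\sigma/\partial r_t\le C\omega_t/\rho$. The right side of (8) then gives $\vartheta_t\le C(\varepsilon+1)/\Lambda$.

In both situations, Lemma 3(a) yields $\frac18\le\varsigma(r_t)\le C\varepsilon+C/\Lambda$. Hence $\varepsilon\ge c$, and (7) follows from (6).

*Case $r_t<1/4$.* Near the point, $\alpha_t=o_t=\chi(r_t/\varrho)=1$. Put $u=y/\omega_t$.

- If $\operatorname{dist}(u,\mathcal Q)>\varrho/3$, the $\eta$-term vanishes nearby, and (B3) gives $\|\nabla_yF\|\ge\eta^2\omega_t$.
- If $\operatorname{dist}(u,\mathcal Q)\le\varrho/3$ and $\|u-q_t\|\ge\varrho/4$, then (B3) and (6) give $\|\nabla_yF\|\ge(\sqrt\eta-C\eta)\omega_t$.
- If $\|u-q_t\|<\varrho/4$, then (4) gives $\nabla_{x_t}F=\omega_t(\nabla U_t(x_t/\omega_t)-\eta e_{w_t})$. By Lemma 3(b), its norm is at least $c\eta\omega_t$.

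This proves (7).

**All indices complete.** Here $F$ locally equals $\frac12\|y\|^2+\sum_s\omega_s^2U_s(x_s/\omega_s)$ plus a constant. If $\varepsilon_s<\sqrt\eta$, Lemma 3(a) gives $|\varsigma(r_s)|<1$. Then $\varsigma(r_s)=\rho-r_s$, and

$$\|x_s/\omega_s-\rho e_{w_s}\|\le C\varepsilon_s.\tag{9}$$

Together, (7) and (9) prove (c) and show that $z^\star$ is the only stationary point. Since $F$ is coercive, $F^\star=(U^\star-E)\sum_s\omega_s^2$. With $F(0)=0$, this proves the first part of (b).

If all weights equal one, (7) and (9) also prove (B3). For its second part, note that every index is complete within distance $\rho/3$ of the new key set.

**Function values.** We have $U_s(re_{w_s})\le0$ for $r\le\rho$, and $U_s(re_{w_s})=U^\star+\frac12\varsigma(r)^2$ for $r\ge\rho$. Lemma 3(a) therefore gives $U_s(x_s/\omega_s)\le\ell_0\varepsilon_s^2$ for every $s$, once $\ell_0$ is large. By (B2), $Y\le\ell\|\nabla_yF_0\|^2+A\omega_t^2$. With (6),

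$$F\le\ell\|\nabla F_0\|^2+2A\le\ell(1+1/\Lambda)\|\nabla F\|^2+C\Lambda+2A\le\ell'\|\nabla F\|^2+A'.$$

This completes (d).

For complete $s$, we have $U_s(r_se_{w_s})-U^\star\le\rho\,\varsigma(r_s)^2\le C\rho\varepsilon_s^2$. Use this for $s<t$ and the preceding bounds for $s\ge t$. We obtain

$$F-F^\star\le C\rho\|\nabla F_0\|^2+C(E+\rho)W\omega_t^2 .$$

Now (6) and (7) give the second part of (b). ∎

### B.3 The hard instance

From here on, constants may depend on $\eta$ and $\Lambda_0$. Let $Z\ge1$, and let $H\ge1$ be an integer with $H\le\log\tau$ and $HZ\le\tau$.

**Base blocks.** Let $\mathcal Q_0$ be a maximal $1$-separated subset of the unit sphere in $\mathbb R^d$, where $d$ is fixed below. A cap $\{\langle\cdot,q\rangle\ge1/2\}$ has measure at most $e^{-d/8}$, so $|\mathcal Q_0|\ge e^{d/8}$.

Draw $q\in\mathcal Q_0$ uniformly, and draw shares $X_1,\dots,X_m$ of $\sqrt d\,q/4$. Set

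$$\phi_i(y)=-\frac{4}{\sqrt d}\langle X_j,y\rangle\quad\text{for }i\in S_j,$$

and $\phi_i=0$ for all other agents. Then $\bar\phi(y)=-\langle q,y\rangle$. If all $\|\xi_j\|\le2\sqrt d$, this is a block with parameters $(9,1,\ell_0,1)$.

**Recursion.** Put $\Lambda_j=\Lambda_0j^2$, $b_j=256\Lambda_{j+1}^4$ and $P_j=b_1\cdots b_j$ for $j\ge1$, with $P_0=1$. Choose $J$ with $P_{J-1}\le Z<P_J$, and let $b_*=\lfloor Z/P_{J-1}\rfloor$.

At level $j<J$, compose $b_j$ independent blocks of the previous level, with $\Lambda=\Lambda_j$ and unit weights. At level $J$, compose $Hb_*$ blocks with $\Lambda=\Lambda_J$ and $\omega_t^2=e^{-(t-1)/b_*}$. At this level we may take $W=2b_*$.

The parameters obey

$$\rho_{j+1}=8\Lambda_{j+1}^2\sqrt{b_j}\,\rho_j=\tfrac12b_j\rho_j,\qquad E_j=b_j(E_{j-1}+\rho_j).$$

Thus $\rho_{j+1}=2^{-j}\rho_1P_j$ and $E_j\le(1+2\rho_1)P_j$. The smoothness increments sum to at most $C(1/\Lambda_0+\eta)\le\ell_0$, with $C$ as in Lemma 4. Hence that lemma applies at every level, and no constant is lost per level.

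At the top, the functions $\tilde f_i(z)=\frac\gamma2\|z\|^2+\phi_i'(z)$ have mean $\gamma F$. They and $F$ are $\ell_1$-smooth, with $\ell_1=2\ell_0+1$. For a universal $C_1$,

$$F(0)-F^\star\le C_1Z,\qquad F-F^\star\le C_1Z\|\nabla F\|^2,\tag{10}$$

$$\|\nabla F(z)\|^2<\eta^4e^{-H}\ \Longrightarrow\ z\text{ determines all tokens of level }J.\tag{11}$$

**Random data.** The tokens form a forest, in which the key of a token of level $j\ge2$ is the tuple of its children. The tokens of level 1 are the *leaves*. Their keys lie in $\mathcal Q_0$, and their number is

$$P=Hb_*P_{J-1}\in[HZ/2,\ HZ].$$

Set $k=\tau^{24}$ and $M=\tau^{52}$. For each vertex $u$ of the forest, draw $w_u\in[M]$ and positions $I_{i,u}\in[k]$ independently and uniformly. Plant

$$\mathsf L_{i,u}(I_{i,u})=w_u,\qquad\pi_{i,u}(q_u)=I_{i,u},$$

and draw all other entries independently and uniformly. Call the resulting law $\mathbb P$. An agent's data are its lists, tables and shares.

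The token variables occupy $p(\sum_{j<J}b_j+Hb_*)\le C\log^{10}\tau$ coordinates. Let $d$ be the number of remaining coordinates. Assumption 3 gives $d\ge n/2$. Condition (4) and the norm bounds on the shares hold throughout the forest, except with probability

$$P(Nk)^2/M+NPe^{-d/2}\le1/4.$$

### B.4 Communication bound

**Lemma 5 (Cost of the top tokens).** Let $B=rmdP/400$. For any deterministic protocol, let $\mathcal S$ be the event that the cost is at most $B$ and the output lists all tokens of level $J$ correctly. Then $\mathbb P(\mathcal S)<1/4$.

*Proof.* Suppose $\mathbb P(\mathcal S)\ge1/4$. Note that $N,J,P\le\tau$ and $B\le\tau^3$.

**Every leaf is needed.** For a leaf $t$, let $\mathbb P_t$ be the law in which the tables $\pi_{i,t}$ are uniform, with no planted entry. We show that

$$\mathbb P_t(\mathcal S)\le3\tau^{-2}.\tag{12}$$

Consider the path from $t$ to level $J$. Condition on the following:

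- all leaf keys and shares, and the tables of $t$;
- the tokens and data of all vertices off the path;
- in each higher table on the path, the entries whose index differs from the true key in an off-path coordinate.

What remains of each such table is a map $[M]\to[k]$. These maps and the lists on the path have exactly the law in Lemma 2.

Read the messages in order of round and sender, up to round $2^B$. Later messages are longer than $B$ because of their headers. If a message would take the total above $B$, note only its round and sender, and stop. Otherwise, append the token that the output agent would report for the top of the path on this record.

This partitions the inputs into at most $4^B(1+N2^B)M\le e^{\tau^4}$ product sets. Lemma 2 with $K=\tau^{10}$ gives (12).

**Some agent nearly knows each leaf key.** Fix a run, a leaf $t$ and an agent $i$. Let $R_i$ be the set of tables that could replace $\pi_{i,t}$ without changing the agent's messages or output, given its other data and the messages it received. The agent can compute $R_i$.

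Call $q\in\mathcal Q_0$ *exposed* if, for $\pi$ uniform in $R_i$, the entry $\pi(q)$ takes some value with probability above $(1+1/N)/k$. By Pinsker's inequality, each exposed entry has relative entropy at least $2/(Nk)^2$ from uniform. These relative entropies sum to at most the logarithm of the inverse density of $R_i$.

If that density is at least $e^{-\tau^4}$, there are thus at most $\tau^{54}$ exposed keys. Let $\mathcal E_{i,t}$ be the set of exposed keys in this case, and the empty set otherwise.

Now condition on everything except $(\pi_{i,t})_i$. Then $\mathcal S$ is a disjoint union of at most $4^B$ sets $\prod_iR_i$. The ratio of the probabilities of such a set under $\mathbb P$ and $\mathbb P_t$ is

$$\prod_ik\Pr_{\pi\in R_i}[\pi(q_t)=I_{i,t}].$$

This ratio is always at most $k^N$. It is at most $e$ if $q_t$ is exposed for no agent. Hence

$$\mathbb P\Big(\mathcal S,\ q_t\notin\bigcup_i\mathcal E_{i,t}\Big)\le e\,\mathbb P_t(\mathcal S)+k^N4^Be^{-\tau^4}\le10\tau^{-2}.$$

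Take a union bound over the leaves. With probability at least $1/8$, the cost is at most $B$ and every leaf key $q_t$ lies in some $\mathcal E_{i,t}$.

**Knowing the keys is expensive.** For an integer $0\le l<r/2$, let *layer* $l$ consist of the agents at distance $l$ or $l+1$ from $\bigcup_jS_j$. Each agent lies in at most two layers. So in a run of cost at most $B$, some layer sends at most $4B/r$ bits.

By the pigeonhole principle, we can fix a layer $l$ and, for each leaf $t$, an agent $i_t$ and a rank in $\mathcal E_{i_t,t}$. Let $\hat q_t$ be the key of that rank, or a default key if there is none. The choice can be made so that the event

$$\mathcal A=\{\text{layer }l\text{ sends at most }4B/r\text{ bits, and }\hat q_t=q_t\text{ for all }t\}$$

has probability at least $(8N)^{-1}(N\tau^{54})^{-P}$.

Let $\mathbb P_\varnothing$ be the law in which no leaf table is planted. Since $\mathbb P\le k^{NP}\mathbb P_\varnothing$,

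$$\mathbb P_\varnothing(\mathcal A)\ge\tau^{-60NP}.\tag{13}$$

Under $\mathbb P_\varnothing$, the lists and tables are independent of the leaf keys and shares. Fix them so that (13) persists.

The regions $V_j=\{i:\operatorname{dist}(i,S_j)\le l\}$ are disjoint, and every edge leaving a region has both ends in layer $l$. The behavior of $V_j$ is therefore determined by the record of that layer and by the $j$th shares. The agents outside the regions hold no shares.

Consequently, each pair (record of the layer, $\hat q$) defines a product set in the $m$ share vectors. These sets are disjoint, and at most $4^{4B/r}|\mathcal Q_0|^P$ of them are relevant to $\mathcal A$.

The concatenated shares are shares of a vector of squared norm $dP/16$. Lemma 1 and Hölder's inequality give

$$\mathbb P_\varnothing(\mathcal A)\le|\mathcal Q_0|^{-P}e^{dP/32}\big(4^{4B/r}|\mathcal Q_0|^P\big)^{1/m}\le e^{-dP/32}\,4^{dP/100}\le e^{-dP/64}.$$

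Here we used $m\ge2$ and $|\mathcal Q_0|\ge e^{d/8}$. This contradicts (13), because $d\ge\frac12C_0N\log\tau$. ∎

## Appendix C. Nonconvex proof

### C.1 Lower bound of Theorem 1

Set $f_i(x)=(L\lambda^2/\ell_1)\tilde f_i(x/\lambda)$, where $\lambda$ is defined by $L\lambda^2\gamma C_1Z=\ell_1\Delta_f$. Each $f_i$ is $L$-smooth, and at corresponding points

$$f-f^\star=\frac{\Delta_f}{C_1Z}(F-F^\star),\qquad\|\nabla f\|^2=\frac{\gamma L\Delta_f}{\ell_1C_1Z}\|\nabla F\|^2.\tag{14}$$

By (10), Assumption 2 holds.

Take $H=1$ and $Z=c_1\gamma T$, with $c_1=\eta^4/(4\ell_1C_1)$. By (2), $Z\ge1$. If $\|\nabla f\|\le\epsilon$, then $\|\nabla F\|^2\le\eta^4/4$, so (11) recovers the top tokens.

Suppose a protocol for the task has expected cost at most $B/8$. On each admissible instance, it succeeds with cost at most $B$ with probability at least $3/8$. Under $\mathbb P$, this probability is at least $\frac34\cdot\frac38>\frac14$. Fixing the protocol's randomness contradicts Lemma 5. Therefore

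$$\mathsf B_{\rm nc}\ge B/8\ge c\,rm\,n\,HZ=c\,c_1\,n\Gamma T.\qquad∎$$

### C.2 Upper bound of Theorem 1

**Correctness.** The points $a_j$ and $a_{j+1}$ are roundings of iterates at most $2^j$ steps apart. Hence $\|a_j-a_{j+1}\|\le3\cdot2^jh$ and $\|u_i\|\le1$.

The exact gradient differences telescope to $\nabla f(a_0)-\nabla f(0)$. The errors of the $D_j$ are martingale differences in the order of computation. Their sum therefore has second moment at most $\sum_j9\cdot4^jh^2L^2/\nu_j^2\le9h^2L^2$. Adding the errors of $\hat g$ and $a_0$ gives $\mathbb E\|g^k-\nabla f(x^k)\|\le4.5hL$.

A normalized step satisfies

$$f(x^{k+1})\le f(x^k)-h\|\nabla f(x^k)\|+2h\|g^k-\nabla f(x^k)\|+Lh^2/2.$$

Summing over $k$, the point selected in Step 3 obeys

$$\mathbb E\|\nabla f(a_0)\|\le\frac{\Delta_f}{hK}+10hL\le\frac\epsilon4.$$

A trial is thus accepted with probability at least $1/2$. Every accepted point is $\epsilon$-stationary.

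**Cost.** Given $a_{j+1}$, the point $a_j$ is specified by an integer vector of norm at most $3\sqrt n$. This takes $O(n)$ bits. For $j<j_*$, the root sends $a_j,\dots,a_{j_*-1}$ to the sampled agents, backward along the routes used by $\mathrm{Avg}$.

Let $n\mathsf A(\nu)$ bound the expected cost of $\mathrm{Avg}(\nu)$, counting every message as at least $n$ bits. The amortized cost of a step is at most

$$Cn\Big[N2^{-j_*}+\sum_{j\ge0}2^{-j}(1+|j-j_*|)\,\mathsf A(\nu_j)\Big].$$

We bound the bracket using Lemma 6 in Appendix E.

- With $j_*=0$, part (a) gives $O(N)$.
- With $j_*=\lceil\log_2\sqrt N\rceil$ and cubic growth, part (b) gives $O(\sqrt N)$, since the terms decay geometrically in $|j-j_*|$.
- With the same $j_*$ on any graph, use part (c) for $j\le j_*$ and part (a) for $j>j_*$. This gives $O(\Gamma\log^7(2N))$.

Steps 1 and 3 cost $O(nN\log(NT))=O(n\sqrt N\,T)$ bits. A trial lasts $\mathrm{poly}(N,T)$ rounds, and the number of trials has a geometric tail. Since $n\ge\log\tau$, headers change only the constant. ∎

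## Appendix D. PŁ proof

**Lower bound.** Use the scaling (14) with $Z=c_1\gamma\kappa\ge1$ and $H=\lfloor\frac12\log(\Delta_f/\epsilon)\rfloor$. These satisfy the conditions of Appendix B.3. By (10) and (14),

$$f-f^\star\le\Delta_f\|\nabla F\|^2=\frac{\eta^4}{4\mu}\|\nabla f\|^2,$$

so Assumption 4 holds.

Suppose $f-f^\star\le\epsilon$. Smoothness of $F$ and $\kappa\le\sqrt{\Delta_f/\epsilon}$ give

$$\|\nabla F\|^2\le2\ell_1C_1Z\frac\epsilon{\Delta_f}\le\frac{\eta^4}2\sqrt{\frac\epsilon{\Delta_f}}<\eta^4e^{-H}.$$

Hence (11) recovers the top tokens. As in Appendix C.1,

$$\mathsf B_{\rm PL}\ge c\,rm\,n\,HZ\ge c'\,n\Gamma\kappa\log(\Delta_f/\epsilon).$$

**Upper bound.** Suppose all agents know a point with gap at most $\Delta$. Run Algorithm 1 from that point with gradient tolerance $\sqrt{\mu\Delta}$, so that $T=\kappa$. All agents learn the output, and its gap is at most $\Delta/2$ by the PŁ condition. Repeating this $\lceil\log_2(\Delta_f/\epsilon)\rceil$ times proves the bound. ∎

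## Appendix E. Subroutines

### E.1 The subroutine Grad

Each agent rounds $\sqrt n\,\nabla f_i(a)/(hL)$ to an integer vector. At the points used by Algorithm 1,

$$\|\nabla f(a)\|\le\sqrt{2L\Delta_f}+L\|a\|\le CKhL.$$

So the sum of the integer vectors lies in the set $\mathcal Z$ of integer points of norm at most $CNK\sqrt n$. This set has $\log|\mathcal Z|=O(n\log(NK))$.

Take a prime between $|\mathcal Z|^2$ and $2|\mathcal Z|^2$. A random linear form modulo this prime is injective on $\mathcal Z$ with positive probability. Fix such a form and add its local values along a spanning tree. The root recovers the sum at a cost of $O(nN\log(NK))$ bits, however large the individual gradients are.

### E.2 The subroutine Avg

**Lemma 6 (Averaging).** For $\nu\ge1$, $\mathrm{Avg}(\nu)$ has implementations with the following costs.

(a) On every graph, $\mathsf A(\nu)\le CN\log(2\nu)$.

(b) Under cubic growth, $\mathsf A(\nu)\le CN\min\{(\nu/\sqrt N)^{4/5},(\nu/\sqrt N)^{6/5}\}$, with $C$ depending on $c_0$.

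(c) On every graph, for a suitable root independent of $\nu$, $\mathsf A(\nu)\le C\nu\Gamma\log^{5/2}(2N)\log(2N\nu)$.

*Proof.* Using shared randomness, sample each agent $i$ independently with probability $p_i$, where

$$\frac1{N^2}\sum_i\Big(\frac1{p_i}-1\Big)\le\frac1{2\nu^2}.\tag{15}$$

Let $\omega=N/(2\nu^2\sqrt n)$. A sampled agent rounds each coordinate of $u_i/(p_i\omega)$ without bias to an adjacent integer, obtaining $z_i$. The other agents have $z_i=0$. The integers are added exactly on their way to the root, which returns $\frac\omega N\sum_iz_i$.

The sampling variance is bounded by (15). The rounding variance is at most $\omega N^{-2}\sum_i\|u_i\|_1\le1/(2\nu^2)$.

An integer vector $z$ can be encoded in $O(n+n\log(1+\|z\|_1/n))$ bits, and $\mathbb E\|z_i\|_1\le2n\nu^2/N$.

(a) Take $p_i=1$ and any spanning tree.

(b) Take $p_i=\min\{1,2\nu^2/N\}$. Let $X_l$ be a maximal $2^l$-separated set containing the root, so that $X_0$ contains all agents. Cubic growth gives $|X_l|\le CN8^{-l}$ whenever $|X_l|\ge2$.

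Each point of $X_l$ forwards its partial sum to a fixed nearest point of $X_{l+1}$, over at most $2^{l+1}$ hops. It stays silent if none of the agents it represents was sampled. If it represents $a$ agents, the expected cost per hop is at most

$$Cn\log(1+2\nu^2a/N)\le Cn(\nu^2a/N)^\alpha,\qquad\alpha\in\{2/5,\ 3/5\}.$$

By concavity,

$$\mathsf A(\nu)\le C\nu^{2\alpha}\sum_l2^l(N8^{-l})^{1-\alpha}\le C\nu^{2\alpha}N^{1-\alpha}.$$

(c) Write $\mathfrak m(S)=|S|/N$ and $\mathfrak l=\log_2(2N)$.

*Clustering.* Given a set $S$ and $r>0$, pick a remaining point of $S$. Grow a ball around it in steps of $r$, until one more step would at most double the number of remaining points inside. Make those points a cluster, delete the larger ball, and repeat.

The clusters cover half of $S$, have radius at most $r\mathfrak l$, and are more than $r$ apart. Let $\mathfrak m_1\ge\mathfrak m_2\ge\cdots$ be their masses. Applying (1) to the $j$ largest clusters gives

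$$\mathfrak m_j\le\frac\Gamma{r\,j^{3/2}}\qquad(j\ge2).\tag{16}$$

*The root.* Cluster all agents with $r=8\Gamma$. By (16), $\mathfrak m_1\ge1/4$. Let the root $o$ be the center of this cluster.

For $R\ge16\Gamma\mathfrak l$, the agents at distance at least $R$ from $o$ are at distance at least $R/2$ from this cluster. By (1) with $m=2$, their mass is at most $\Gamma/R$. Hence, for all $R>0$,

$$\mathfrak m\{i:\operatorname{dist}(i,o)\ge R\}\le16\Gamma\mathfrak l/R.\tag{17}$$

*A connected core.* For a connected set $\mathcal K\ni o$, let $d_i=\operatorname{dist}(i,\mathcal K)$ and $\Sigma(\mathcal K)=\frac1N\sum_i\sqrt{d_i}$. For $\beta>0$, let $\mathcal K_\beta$ minimize $|\mathcal K|+\beta\Sigma(\mathcal K)$, with minimum value $v(\beta)$.

Adding a shortest path from $i$ to $\mathcal K_\beta$ costs $d_i$. It lowers $\sqrt{d_{i'}}$ by at least $\sqrt{d_i}/3$ for every $i'\in\mathcal B(i,d_i/4)$. By optimality, $\mathfrak m(\mathcal B(i,d_i/4))\le3\sqrt{d_i}/\beta$ whenever $d_i\ge1$.

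Cluster $S=\{i:R\le d_i<2R\}$ with $r=R/(4\mathfrak l)$. Every cluster has mass at most $a=3\sqrt{2R}/\beta$. By (16) and (17),

$$\tfrac12\mathfrak m(S)\le\min\Big\{a,\frac{16\Gamma\mathfrak l}R\Big\}+\sum_{j\ge2}\min\Big\{a,\frac{4\Gamma\mathfrak l}{Rj^{3/2}}\Big\}\le Ca^{1/3}\Big(\frac{\Gamma\mathfrak l}R\Big)^{2/3}.$$

Multiply by $\sqrt{2R}$ and sum over dyadic $R\le N$. This gives $\Sigma(\mathcal K_\beta)\le Cg\beta^{-1/3}$, where $g=\Gamma^{2/3}\mathfrak l^{5/3}$.

Moreover, $v(\beta)\le v(\beta/2)+\frac\beta2\Sigma(\mathcal K_{\beta/2})$ and $v(0^+)=1$. Hence $|\mathcal K_\beta|\le1+Cg\beta^{2/3}$. Choosing $\beta^{2/3}=\nu\sqrt g$ yields a core with

$$|\mathcal K|+\nu^2\Sigma^2\le C\nu\Gamma\mathfrak l^{5/2}.$$

*Sampling.* Take $p_i=1$ on $\mathcal K$, and $p_i=\min\{1,2\nu^2\Sigma/(N\sqrt{d_i})\}$ elsewhere. Then (15) holds. Route the sums along a shortest-path forest into $\mathcal K$, and then along a spanning tree of $\mathcal K$. The expected number of messages is at most

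$$|\mathcal K|+\sum_ip_id_i\le|\mathcal K|+2\nu^2\Sigma^2.$$

Since $1/p_i\le N^3$, each message has $O(n\log(2N\nu))$ bits. ∎
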